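# A short proof of concentration for k-mer estimators of substitution and indel rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hera, Medvedev, Koslicki and Blanca gave closed-form estimators for the substitution rate, deletion rate and mean insertion length of a mutation process, and proved that they concentrate around the true values. We give a shorter, self-contained proof of their theorem. The error of the deletion estimator turns out to be a weighted average of two simple errors, and the other two estimators are linear in the deletion estimator, the output length and a letter count. One elementary tail inequality then completes the argument. As in the original theorem, we assume that the counts of unmutated and single-deletion k-spans are known exactly. The only other assumption we add to the model is that the frequency of 'A' in the input differs from 1/4. The resulting bound is stronger than the original one and remains informative when the deletion rate is zero.

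**2012 ACM Subject Classification** Applied computing → Computational biology; Mathematics of computing → Probabilistic inference problems

**Keywords and phrases** k-mers, mutation rate, indel, concentration inequality, ratio estimator

## 1 Introduction

Tools such as Mash [8] estimate the divergence of two genomes from their k-mers, without aligning them. Much of the supporting theory concerns substitutions alone. Blanca et al. [1] determined the statistics of mutated k-mers in that setting. More recently, Rathore and Kashyap [9] proved concentration for substitution-rate estimators based on letter counts, including from noisy reads.

Hera, Medvedev, Koslicki and Blanca [4, 5] treated insertions and deletions as well, in the model of Schulz and Medvedev [10]. Their main theorem [4, Theorem 2] gives exponential tail bounds for estimators of all three mutation parameters. Their proof, the only one we know of, uses eleven lemmas. It bounds the relative deviations of five combinations of k-span counts and treats the output length through negative binomial tails. It then develops a sub-exponential estimate for the letter composition and carries the resulting errors through products and quotients.

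In this paper we prove the same theorem, with the same constants, from four short lemmas. Two observations account for the saving.

- **The error of the deletion estimator is a weighted average.** Its weights are random, but they are nonnegative and sum to one, so they never have to be estimated. No rule for propagating errors through products or quotients is needed.
- **The k-span counts need not be controlled separately.** They matter only through their ratio. Clearing the denominator turns each tail of that ratio into the event that one sum with negative mean is nonnegative.

The remaining randomness is in the output length and composition, and a single geometric series handles both.

The estimators and their underlying expectations come from [4], as do the letter weights $1,-3$ and the grouping of k-spans by position modulo $k$. Clearing the denominator of a ratio is Fieller's device [3]. Our tail inequality is a standard Bernstein-type bound (see [2, Section 2.8]), extended to dependent summands by the convexity method of Hoeffding [6, Section 5] and Janson [7]. Our contribution is the reduction that lets this one inequality suffice.

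Section 2 fixes the model, Section 3 states the results, Section 4 derives them from two concentration lemmas, and Section 5 concludes. The appendices prove all the lemmas, using only Markov's and Hölder's inequalities as outside tools.

## 2 Preliminaries

Fix a string $S=S_1\cdots S_L$ over $\{A,C,G,T\}$ with $c_A$ occurrences of 'A'. Fix also an integer $1\le k\le L$ and parameters $p_s,p_d,g\ge0$ with $p_s+p_d<1$. We abbreviate

$$L_0=L-k+1,\qquad a=L-4c_A,\qquad q=1-p_s-p_d,\qquad h=g+1.$$

The mutation process of [4, 10] turns each position $i$ into a *block*, independently of all other positions. The block has two independent parts.

1. First come $I_i$ independent uniformly random letters, where $\Pr[I_i=j]=\frac1h\left(1-\frac1h\right)^j$ for $j\ge0$. Thus $I_i$ is geometric with mean $g$.
2. Next comes $S_i$ with probability $q$ (Stay), a uniformly random different letter with probability $p_s$ (Sub), or nothing with probability $p_d$ (Del).

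The output $S'$ is the concatenation of the $L$ blocks. It has length $L'$ and contains $c_A'$ occurrences of 'A'.

For $1\le i\le L_0$, the *k-span* at $i$ is the interval $[i,i+k-1]$. Let $N_i$ be the indicator that its $k$ operations are all Stay and $I_{i+1}=\dots=I_{i+k-1}=0$. Define $D_i$ in the same way, but with one Del and $k-1$ Stay operations. Finally, let

$$N=\sum_{i=1}^{L_0}N_i,\qquad D=\sum_{i=1}^{L_0}D_i,\qquad P=L'-4c_A'.$$

## 3 Main result

We begin with the expectations behind the estimators, which are reproved in Appendix B.

▶ **Lemma 1.** *Let $\pi=q^k/h^{k-1}$. Then*

$$\mathbf E[N_i]=\pi,\qquad \mathbf E[D_i]=\frac{kp_d}{q}\,\pi,\qquad \mathbf E[L']=L(1+g-p_d),\qquad \mathbf E[P]=a\left(1-\tfrac43p_s-p_d\right).$$

In our notation, the estimators of [4, (10)–(12)] are

$$\hat p_s=3\,\frac{kN(a-P)-DP}{a(D+4kN)},\qquad \hat p_d=\frac{D(a+3P)}{a(D+4kN)},\qquad \hat g=\frac{L'}{L}-1+\hat p_d. \tag{1}$$

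They are undefined when $D=N=0$, and we count that outcome as a failure in every bound below. The theorem to be proved is the following.

▶ **Theorem 2** (Hera, Medvedev, Koslicki and Blanca [4]). *Suppose $4c_A<L$ and $\frac43p_s+p_d<1$, and let $\delta\in(0,1/5)$. Put $\theta_1=\min\left(\frac{g^2}{2(g+1)^2},\frac{p_d}{3}\right)$, $\theta_2=\max(g+1,8)$, and*

$$\beta_D=\exp\left(-\frac{\delta^2\mathbf E[D]}{3k}\right),\quad \beta_N=\exp\left(-\frac{\delta^2\mathbf E[N]}{3k}\right),\quad \beta_P=\exp\left(-\frac{\delta^2\mathbf E[P]^2}{72Le^{2(4\theta_2+1)}}\right).$$

*Then:*

1. $\Pr[|\hat p_d-p_d|\ge4\delta]\le 6k\beta_D+3k\beta_N+6\beta_P$;
2. $\Pr[|\hat p_s-p_s|\ge12\delta]\le 6k\beta_D+9k\beta_N+6\beta_P$;
3. $\Pr[|\hat g-g|\ge(5+g)\delta]\le 6k\beta_D+3k\beta_N+6\beta_P+4e^{-\theta_1L\delta^2}$.

Our argument gives all three parts at once, in a stronger form.

▶ **Theorem 3.** *Suppose $4c_A\ne L$, and let $\varepsilon\in(0,1/2]$. Except with probability at most*

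$$2\exp\left(-\frac{\varepsilon^2\,\mathbf E[N]}{9k}\right)+4\exp\left(-\frac{\varepsilon^2(L-4c_A)^2}{1296\,(g+1)^2L}\right), \tag{2}$$

*the estimators are defined and satisfy*

$$|\hat p_d-p_d|<\varepsilon,\qquad |\hat p_s-p_s|<\varepsilon,\qquad |\hat g-g|<2\varepsilon.$$

The bounds of Theorem 2 exceed 1 when $p_d=0$, since then $\mathbf E[D]=0$, and the third also does so when $g=0$. Neither case is special for (2). In addition, the factor $e^{2(4\theta_2+1)}\ge e^{66}$ is replaced by a constant multiple of $(g+1)^2$, and the hypothesis $\frac43p_s+p_d<1$ is not needed.

Exponential decay in $L$ follows when the composition of $S$ stays away from 25% 'A'.

▶ **Corollary 4.** *Suppose $|L-4c_A|\ge\eta L$ with $\eta>0$, and let $\gamma=\min\left(\frac{\pi}{36k^2},\frac{\eta^2}{5184h^2}\right)$. For $\delta\in(0,1]$, all three estimators have error less than $\delta$, except with probability at most $6e^{-\gamma\delta^2L}$.*

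This contains [4, Corollary 3], whose hypothesis $(4+\varepsilon_0)c_A<L$ allows $\eta=\varepsilon_0/(4+\varepsilon_0)$.

## 4 Proof of main theorem and corollary

We use one concentration bound for the k-spans and one for the letters. Both are proved in Appendix B from the inequality in Appendix A.

▶ **Lemma 5.** *For $\varepsilon\in(0,1/2]$,*

$$\Pr\left[\left|\tfrac qkD-p_dN\right|\ge\varepsilon N\right]\le2\exp\left(-\frac{\varepsilon^2\mathbf E[N]}{9k}\right).$$

▶ **Lemma 6.** *For $Y\in\{L',P\}$ and $0\le t\le12hL$,*

$$\Pr\big[|Y-\mathbf E[Y]|\ge t\big]\le2\exp\left(-\frac{t^2}{144h^2L}\right).$$

**Proof of Theorem 3.** Write $\Delta=(P-\mathbf E[P])/a$. Apply Lemma 5, and apply Lemma 6 to both $P$ and $L'$ with $t=\varepsilon|a|/3$. Since $|a|\le3L$, we have $t\le\varepsilon L$. So, outside an event of probability at most (2),

$$\left|\tfrac qkD-p_dN\right|<\varepsilon N,\qquad |\Delta|<\frac\varepsilon3,\qquad |L'-\mathbf E[L']|<\varepsilon L. \tag{3}$$

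Assume (3). Its first inequality forces $N>0$, so the estimators are defined.

By Lemma 1, $1+3P/a=p_d+4q+3\Delta$. Substituting this into (1) gives the key identity

$$\hat p_d-p_d=\frac{D}{D+4kN}\cdot3\Delta+\frac{4kN}{D+4kN}\cdot\left(\frac{qD}{kN}-p_d\right). \tag{4}$$

The right side is a weighted average of two numbers in $(-\varepsilon,\varepsilon)$. Hence $|\hat p_d-p_d|<\varepsilon$.

Next, (1) gives $\hat p_s=\frac34(1-P/a-\hat p_d)$, while Lemma 1 gives $p_s=\frac34(1-\mathbf E[P]/a-p_d)$ and $g=\mathbf E[L']/L-1+p_d$. Therefore

$$|\hat p_s-p_s|\le\tfrac34\big(|\Delta|+|\hat p_d-p_d|\big)<\varepsilon,\qquad |\hat g-g|\le\frac{|L'-\mathbf E[L']|}{L}+|\hat p_d-p_d|<2\varepsilon.\qquad ◀$$

**Proof of Theorem 2.** Take $\varepsilon=2\delta$ in Theorem 3. The error bounds $2\delta$, $2\delta$ and $4\delta$ are below the three required thresholds. The failure probability is at most

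$$2\exp\left(-\frac{4\delta^2\mathbf E[N]}{9k}\right)+4\exp\left(-\frac{\delta^2a^2}{324h^2L}\right)\le2\beta_N+4\beta_P.$$

Here we used $0<\mathbf E[P]\le a$ and $e^{2(4\theta_2+1)}\ge(8\theta_2)^2/2\ge32h^2$. Each of the three claimed bounds is at least $2\beta_N+4\beta_P$. ◀

**Proof of Corollary 4.** Take $\varepsilon=\delta/2$ in Theorem 3. We have $\mathbf E[N]=\pi L_0\ge\pi L/k$, because $kL_0-L=(k-1)(L-k)\ge0$. Thus both exponentials in (2) are at most $e^{-\gamma\delta^2L}$. ◀

## 5 Conclusions

The concentration of the three estimators reduces to identity (4) and a standard tail bound. The identity also explains why a small deletion rate does no harm to the additive error. The count $D$ may be far from its mean in relative terms, but only the difference between $qD/(kN)$ and $p_d$ matters.

Like the theorem of [4], our results concern the true counts $N$ and $D$. They give no guarantee for procedures that approximate these counts from the k-mers of $S$ and $S'$, and analyzing such procedures is a natural next step.

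## A A standard concentration inequality

Let $\varphi(x)=e^{|x|}-1-|x|=\sum_{r\ge2}|x|^r/r!$. The following lemma and its proof are classical in method [2, 6, 7].

▶ **Lemma 7.** *Let $X=X_1+\dots+X_n$, and let $m\ge1$ be an integer. Suppose that, for each $j$, the variables $X_i$ with $i\equiv j\pmod m$ are mutually independent. Suppose also that $\mathbf E[\varphi(X_i)]\le v$ for all $i$, where $v>0$. Then, for $0\le t\le2nv$,*

$$\Pr\big[X-\mathbf E[X]\ge t\big]\le\exp\left(-\frac{t^2}{4mnv}\right).$$

**Proof.** Let $s=t/(2nv)\in[0,1]$. Comparing power series gives $e^{sx}\le1+sx+s^2\varphi(x)$, so $\mathbf E[e^{sX_i}]\le\exp(s\mathbf E[X_i]+s^2v)$. By Hölder's inequality across the $m$ residue classes, and independence within each,

$$\mathbf E\big[e^{sX/m}\big]\le\prod_{j=1}^m\Big(\mathbf E\Big[\prod_{i\equiv j}e^{sX_i}\Big]\Big)^{1/m}=\prod_{i=1}^n\big(\mathbf E[e^{sX_i}]\big)^{1/m}\le\exp\left(\frac{s\mathbf E[X]+ns^2v}{m}\right).$$

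Markov's inequality bounds the probability by $\exp\big((ns^2v-st)/m\big)=\exp\big(-t^2/(4mnv)\big)$. ◀

## B Proofs of the remaining lemmas

Give the letter 'A' weight $-3$ and every other letter weight $1$. Then $S$ has total weight $a$, and $S'$ has total weight $P$.

**Proof of Lemma 1.** The event $N_i=1$ requires $k$ Stay operations and $k-1$ empty insertions, so it has probability $\pi$. For $D_i=1$, choose one of the $k$ positions and replace its factor $q$ by $p_d$. Each block has mean length $g+1-p_d$, which gives $\mathbf E[L']$.

The four letter weights sum to zero. So an inserted letter has mean weight $0$, and the substitute for a letter of weight $w$ has mean weight $-w/3$. The block of that letter therefore has mean weight $(q-p_s/3)w$. Summing over $S$ gives $\mathbf E[P]$. ◀

**Proof of Lemma 5.** For a sign $\sigma\in\{-1,1\}$, put

$$X_i=\sigma\left(\tfrac qkD_i-p_dN_i\right)-\varepsilon N_i,\qquad X=\sum_{i=1}^{L_0}X_i.$$

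The event in the lemma is the union, over the two signs, of the events $X\ge0$. By Lemma 1, $\mathbf E[X]=-\varepsilon\mathbf E[N]$. Each $X_i$ depends only on the random choices at positions $i,\dots,i+k-1$, so the independence condition of Lemma 7 holds with $m=k$.

At most one of $D_i$ and $N_i$ is nonzero, so $|X_i|\le3/2$. For $|x|\le3/2$, the bound $r!\ge2\cdot3^{r-2}$ gives $\varphi(x)\le\frac{x^2}2\sum_{j\ge0}2^{-j}=x^2$. Hence

$$\mathbf E[\varphi(X_i)]\le\frac{q^2}{k^2}\mathbf E[D_i]+(p_d+\varepsilon)^2\mathbf E[N_i]=\left(\frac{qp_d}{k}+(p_d+\varepsilon)^2\right)\pi\le(q+p_d+\varepsilon)^2\pi\le\frac94\pi.$$

Apply Lemma 7 with $n=L_0$, $v=9\pi/4$ and $t=\varepsilon\mathbf E[N]\le2nv$. It gives $\Pr[X\ge0]\le\exp\big(-\varepsilon^2\mathbf E[N]/(9k)\big)$ for each sign. ◀

**Proof of Lemma 6.** Write $Y=\sum_{i=1}^LY_i$, where $Y_i$ is the length of block $i$ if $Y=L'$, and its weight if $Y=P$. In both cases the $Y_i$ are independent and $|Y_i|\le3(1+I_i)$. Put $X_i=Y_i/(6h)$. Summing a geometric series and using $e^{-1/(2h)}\ge1-\frac1{2h}$, we get

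$$\mathbf E\big[e^{|X_i|}\big]\le\mathbf E\big[e^{(1+I_i)/(2h)}\big]=\frac{1/h}{e^{-1/(2h)}-(1-1/h)}\le2.$$

Thus $\mathbf E[\varphi(X_i)]\le1$. Apply Lemma 7 to $\sum X_i$ and to $-\sum X_i$, with $m=1$, $n=L$, $v=1$ and deviation $t/(6h)\le2L$. ◀
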